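\documentclass[aps,pra,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\bbl}{\bar{\boldsymbol\lambda}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}
\title{Optimal estimation of quantum mixtures by completing a square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of de Vicente, Calsamiglia,
Mu\~noz-Tapia and Bagan on estimating the weights of a quantum mixture.
The theorem expresses the Bayesian error matrix as the prior covariance
minus the Fisher information of an effective state, bounds it through the
quantum Fisher information, and provides optimal measurements. We write the
error of an arbitrary strategy as a sum of traces, each quadratic in the
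guess. Completing the square outside the trace gives the exact relation.
Completing it inside gives the quantum bound and all its cases of equality.
The effective state is physical because it is an average over a reweighted
prior. The proof holds for any prior and any number of copies, and invokes
no result from estimation theory.
\end{abstract}

\maketitle

\section{Introduction}

Imagine a source that emits the known states $\rho_1,\dots,\rho_M$ with
frequencies that we do not know. Each signal is then described by
\be
\rho_\bl=\sum_{r=1}^M\lambda_r\rho_r ,
\label{mix}
\ee
and we would like to infer the weights $\bl$ from one or several signals.
In the classical version of this problem~\cite{MP} the only thing to choose
is the estimator. Here the measurement must be chosen too.

After the study of a single copy of a two-component mixture by Konrad
{\em et al.}~\cite{Kon}, the general problem was treated by de Vicente,
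Calsamiglia, Mu\~noz-Tapia and Bagan~\cite{VCMB}. Their key result is the
relation $\bs\Delta=\bs\Lambda-\bs F$ between the error matrix, the prior
covariance and the Fisher information of an effective state. It comes with
the bound $\bs\Delta\ge\bs\Lambda-\bs H$, where $\bs H$ is the quantum
Fisher information, and with measurements that attain it. In this paper we
reprove this theorem in full. The applications of the Cram\'er-Rao and
Holevo bounds in~\cite{VCMB} are a separate topic, which we do not discuss.

For one parameter the bound goes back to Personick~\cite{Per}, and it has
since been derived in several ways. One can first optimize the estimator
and then bound the result over measurements. This is done in~\cite{VCMB} by
quoting the Braunstein-Caves inequality~\cite{BC}, by Rubio and
Dunningham~\cite{RD} with a Cauchy-Schwarz argument, and by Zhang, Yamagata
and Suzuki~\cite{ZYS} for all monotone metrics. Alternatively, one can
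reduce to projective measurements by the operator Jensen inequality and
then minimize over observables, as in the elementary proof of Macieszczak,
Fraas and Demkowicz-Dobrza\'nski~\cite{MFD} (see~\cite{GR} for the last
step as a least-squares problem). One can also check Personick's solution
against the general optimality conditions of quantum decision
theory~\cite{Hel,Rub}, or use generalized conditional expectations, as
Tsang does~\cite{Tsa}.

Our proof has no intermediate optimization. A single expansion of the
error, Eq.~(\ref{expand}), yields the exact relation, the bound, the
optimal estimator and the optimal measurements, and the only inequality
they require is that a squared norm is nonnegative. The simplification lies
in this organization of the whole theorem, and in a direct proof that the
effective state is physical. We claim no new algebraic identity. The
factorization~(\ref{square}) is the one that underlies the check of the
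optimality conditions just mentioned (Ref.~\cite{Hel}, Chap.~VIII), and for
the one-parameter bound alone our argument is that check with the
surrounding theory removed. The remainder in Eq.~(\ref{quantum}) has the
form of the measurement error of Ozawa and Hall~\cite{Oza,Hall}, and its
meaning as an excess Bayesian error is given in~\cite{Tsa}.

Section~\ref{sec2} states and proves the theorem, and applies it to
multiple copies. Section~\ref{sec3} illustrates it with two-component
mixtures, and Sec.~\ref{sec4} concludes. An appendix extends the argument
to continuous outcomes and infinite dimension.

\section{Estimation of the weights}\label{sec2}

\subsection{Framework and statement}

Let $\bl$ be drawn from an arbitrary prior $\pi$ on the simplex
$\{\lambda_r\ge0,\ \sum_r\lambda_r=1\}$, and let $\av{\,\cdot\,}$ denote
the average over $\pi$. We allow $\rho_\bl$ to be any measurable family of
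density matrices on a finite-dimensional space. This covers
Eq.~(\ref{mix}), its tensor powers, and the nonlinear mixtures
$\sum_\alpha c_\alpha(\bl)\rho_\alpha$ of~\cite{VCMB}, whether identifiable
or not.

A strategy consists of a positive operator-valued measure (POVM)
$\{E_\chi\}$ and a guess $\bl_\chi\in\mathbb R^M$ for each outcome. We take
finitely many outcomes here, and treat the general case in the appendix.
The error matrix is
\be
\bs\Delta=\sum_\chi
\big\langle(\bl-\bl_\chi)(\bl-\bl_\chi)^t\,\tr E_\chi\rho_\bl\big\rangle .
\ee
We need the moments
\begin{align}
\bbl&=\av{\bl}, &
\bs\Lambda&=\av{(\bl-\bbl)(\bl-\bbl)^t},\nonumber\\
\bar\rho&=\av{\rho_\bl}, &
D_r&=\av{(\lambda_r-\bar\lambda_r)\rho_\bl}.
\end{align}
In terms of these, the effective state of~\cite{VCMB} is
\be
\sigma_\bmu=\bar\rho+\sum_r(\mu_r-\bar\lambda_r)D_r .
\label{eff}
\ee

A null vector of $\bar\rho$ is almost surely a null vector of $\rho_\bl$,
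since a nonnegative function with zero average vanishes almost surely. We
may therefore compress every operator to the support of $\bar\rho$, and
assume $\bar\rho>0$. We also discard outcomes with $E_\chi=0$.

At $\bmu=\bbl$, the probability $\tr E_\chi\sigma_\bmu$ has the value
$p_\chi=\tr E_\chi\bar\rho>0$, and its gradient $\bs d_\chi$ has components
$\tr E_\chi D_r$. The Fisher information of the effective state at this
point is thus
\be
\bs F=\sum_\chi\frac{\bs d_\chi\bs d_\chi^t}{p_\chi}.
\ee
Its symmetric logarithmic derivatives (SLDs) and quantum Fisher information
are defined by
\be
L_r\bar\rho+\bar\rho L_r=2D_r,\qquad
H_{rs}=\operatorname{Re}\tr L_rL_s\bar\rho .
\label{sld}
\ee
In an eigenbasis of $\bar\rho$, with eigenvalues $\nu_n$, the unique
solution is the Hermitian matrix
\be
(L_r)_{mn}=\frac{2(D_r)_{mn}}{\nu_m+\nu_n}.
\label{sol}
\ee
For $\bs a\in\mathbb R^M$ we put $D_a=\sum_ra_rD_r$ and
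$L_a=\sum_ra_rL_r$. The theorem consists of the following statements.

\begin{enumerate}
\item[(i)] For every POVM, the posterior mean gives the smallest error
matrix in the positive semidefinite order, and this matrix is
$\bs\Delta=\bs\Lambda-\bs F$.
\item[(ii)] Every strategy satisfies $\bs\Delta\ge\bs\Lambda-\bs H$.
\item[(iii)] For each $\bs a$, the least error in estimating $\bs a^t\bl$
is attained by measuring $L_a$, and equals
\be
\min\bs a^t\bs\Delta\bs a=\bs a^t\bs\Lambda\bs a
-2\sum_{m,n}\frac{|(D_a)_{mn}|^2}{\nu_m+\nu_n}.
\label{min}
\ee
\item[(iv)] Some strategy has $\bs\Delta=\bs\Lambda-\bs H$ if and only if
the $L_r$ commute, and then their joint measurement achieves it.
\item[(v)] $\sigma_\bmu$ is a density matrix for every $\bmu$ in the
simplex.
\end{enumerate}

All of this is in~\cite{VCMB} except the ``only if'' in~(iv), whose
analogue in pointwise estimation is well known~\cite{AN}.

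\subsection{Completing the square}

Fix any strategy and any $\bs a\ne0$, and let
$g_\chi=\bs a^t(\bl_\chi-\bbl)$. Expanding
$[\bs a^t(\bl-\bbl)-g_\chi]^2$ and averaging gives
\be
\bs a^t\bs\Delta\bs a=\bs a^t\bs\Lambda\bs a
+\sum_\chi\tr E_\chi\big(g_\chi^2\bar\rho-2g_\chi D_a\big).
\label{expand}
\ee

{\em Outside the trace.} The term $\chi$ of this sum is
$g_\chi^2p_\chi-2g_\chi\bs a^t\bs d_\chi$. Completing the square,
\be
\bs a^t\bs\Delta\bs a=\bs a^t(\bs\Lambda-\bs F)\bs a
+\sum_\chi p_\chi\Big(g_\chi-\frac{\bs a^t\bs d_\chi}{p_\chi}\Big)^2 .
\label{classical}
\ee
The last sum is nonnegative, and it vanishes for all $\bs a$ when
\be
\bl_\chi=\bbl+\frac{\bs d_\chi}{p_\chi}
=\frac{\av{\bl\,\tr E_\chi\rho_\bl}}{\av{\tr E_\chi\rho_\bl}},
\ee
which is the posterior mean. This proves~(i).

{\em Inside the trace.} By Eq.~(\ref{sld}), for every real $g$,
\be
g^2\bar\rho-2gD_a=(g-L_a)\bar\rho(g-L_a)-L_a\bar\rho L_a .
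\label{square}
\ee
Since $\sum_\chi E_\chi=\openone$ and
$\tr L_a\bar\rho L_a=\bs a^t\bs H\bs a$, Eq.~(\ref{expand}) becomes
\be
\bs a^t\bs\Delta\bs a=\bs a^t(\bs\Lambda-\bs H)\bs a
+\sum_\chi\big\|E_\chi^{1/2}(g_\chi-L_a)\bar\rho^{1/2}\big\|^2,
\label{quantum}
\ee
where $\|X\|^2=\tr XX^\dagger$. This proves~(ii).

As $\bar\rho>0$, the last sum vanishes exactly when
\be
E_\chi L_a=g_\chi E_\chi\quad\text{for all }\chi .
\label{equal}
\ee
This holds if the $E_\chi$ are the eigenprojectors of $L_a$ and the
$g_\chi$ its eigenvalues. Together with $\bs a^t\bs H\bs a=\tr L_aD_a$ and
Eq.~(\ref{sol}), this proves~(iii).

Condition~(\ref{equal}) holds for all $\bs a$ exactly when
$E_\chi L_r=\ell_{\chi r}E_\chi$ for all $\chi$ and $r$, where
$\bs\ell_\chi=\bl_\chi-\bbl$. If the $L_r$ commute, their joint
eigenprojectors and eigenvalues satisfy these equations. Conversely, the
equations imply $L_rL_s=\sum_\chi\ell_{\chi r}\ell_{\chi s}E_\chi$, which
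is symmetric in $r$ and $s$. This proves~(iv). By~(i), the guesses
in~(iii) and~(iv) can be taken to be posterior means, so they lie in the
simplex.

\subsection{The effective state}

Inserting the definitions of $\bar\rho$ and $D_r$ in Eq.~(\ref{eff}) gives
\be
\sigma_\bmu=\av{w_\bmu(\bl)\rho_\bl},\quad
w_\bmu(\bl)=1+(\bmu-\bbl)^t(\bl-\bbl).
\ee
The numbers $\mu_r-\bar\lambda_r$ and $\lambda_r-\bar\lambda_r$ both lie in
$[-\bar\lambda_r,1]$, so their product is at least $-\bar\lambda_r$.
Summing over $r$ gives $w_\bmu\ge0$, and clearly $\av{w_\bmu}=1$. Hence
$\sigma_\bmu$ is the average of the states $\rho_\bl$ over the prior
$w_\bmu\pi$. This proves~(v) and completes the proof of the theorem.

The reweighted prior also explains why a Fisher information appears in an
exact formula. The family $w_\bmu\pi$ has score $\bl-\bbl$ at $\bmu=\bbl$,
so $\bs\Lambda$ is the information about $\bmu$ that we would get by seeing
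$\bl$, whereas $\bs F$ is the information that we get by seeing only
$\chi$. Statement~(i) is then the missing information principle of
statistics~\cite{OW}: the difference is the mean posterior covariance of
the score. For a Gaussian prior this reweighting is, to first order, a
translation, and the corresponding link with the quantum Fisher information
was found in~\cite{MFD}.

\subsection{Multiple copies}

The theorem applies as it stands to $\rho_\bl^{\otimes N}$, with arbitrary
collective measurements. As an example, let the $\rho_r$ in
Eq.~(\ref{mix}) be mutually orthogonal and let the prior be flat, so that
$\bar\lambda_r=1/M$ and
\be
\Big\langle\prod_r\lambda_r^{k_r}\Big\rangle
=\frac{(M-1)!\,\prod_rk_r!}{(M-1+\sum_rk_r)!}.
\label{dir}
\ee
Let $K_r$ be the observable that counts the copies lying in the support of
$\rho_r$. On the joint eigenspace where each $K_r$ equals $k_r$, the state
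$\rho_\bl^{\otimes N}$ is $\prod_r\lambda_r^{k_r}$ times a fixed operator.
Equations~(\ref{sld}) and~(\ref{dir}) then give
\be
L_r=\frac{K_r+1}{N+M}-\frac1M .
\ee
These operators commute. Since $\tr K_r\rho_\bl^{\otimes N}=N\lambda_r$, we
have $H_{rs}=\tr L_rD_s=N\Lambda_{rs}/(N+M)$. By~(iv), the optimal error is
\be
\bs\Delta=\frac{M}{N+M}\,\bs\Lambda,\qquad
\tr\bs\Delta=\frac{M-1}{(M+1)(N+M)} .
\ee
This recovers the closed formula of~\cite{VCMB} with no sum over occupation
numbers.

\section{Two-component mixtures}\label{sec3}

The constraint on the weights implies $\sum_rL_r=0$. For $M=2$ the two SLDs
are therefore opposite, and~(iv) shows that the matrix bound is attained
for all states, all priors and any number of copies.

Consider one copy of $\lambda\rho_1+(1-\lambda)\rho_2$, for which
$D_1=\Lambda_{11}(\rho_1-\rho_2)$. If both states are pure and the prior is
flat, then $\Lambda_{11}=1/12$ and $\bar\rho=(\rho_1+\rho_2)/2$. The
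anticommutator of $\rho_1-\rho_2$ with $\bar\rho$ is
$\rho_1^2-\rho_2^2=\rho_1-\rho_2$, so that $L_1=(\rho_1-\rho_2)/6$. The
least error is
\be
\Delta_{11}=\frac1{12}-\tr L_1D_1=\frac{2+\tr\rho_1\rho_2}{36},
\ee
as found in~\cite{Kon,VCMB}.

\section{Conclusions}\label{sec4}

We have derived the theorem of~\cite{VCMB} from one quadratic expression
for the error and one reweighting of the prior. The Fisher information and
the quantum Fisher information arise from completing the square on either
side of a trace. Because the resulting formulas are identities, the optimal
strategies can be read off from their remainders. The Braunstein-Caves
inequality $\bs F\le\bs H$ for the effective state, an input
in~\cite{VCMB}, is here a consequence of~(i) and~(ii).

When the SLDs do not commute, the theorem does not determine the least
total error $\tr\bs\Delta$. Albarelli, Branford and Rubio~\cite{ABR} have
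shown that it is at most $2\tr(\bs\Lambda-\bs H)$.

\appendix

\section{Continuous outcomes and infinite dimension}

Let $E(d\chi)$ be a POVM on any measurable space, and let
$p(d\chi)=\tr E(d\chi)\bar\rho$. We consider guesses that are square
integrable with respect to $p$, since all others have infinite total error.
In finite dimension, $\bar\rho>0$ implies $E(d\chi)=e_\chi\,p(d\chi)$ for
some matrices $e_\chi\ge0$. The proofs of (i)--(v) then hold with $e_\chi$
in place of $E_\chi$, integrals against $p$ in place of sums, and ``almost
all $\chi$'' in place of ``all $\chi$''.

We next show that the statements of~\cite{VCMB}, namely (i)--(iii), (v) and
the ``if'' part of~(iv), hold on any separable Hilbert space. We again
restrict to the support of $\bar\rho$, so that all $\nu_n>0$. The proof
of~(v) needs no change.

First we check that Eq.~(\ref{sol}) defines a bounded operator. This is an
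instance of Sakai's linear Radon-Nikodym theorem~\cite{Sak}, but it is
easily proved directly. The leading $n\times n$ block of $L_r$ solves
Eq.~(\ref{sld}) for the corresponding blocks of $\bar\rho$ and $D_r$. If
$\psi$ is an eigenvector of this block with eigenvalue $\ell$, it follows
that
\be
\ell\,\langle\psi|\bar\rho|\psi\rangle=\langle\psi|D_r|\psi\rangle .
\ee
Since $-\bar\rho\le D_r\le\bar\rho$, we get $|\ell|\le1$. All the blocks
thus have norm at most one, and $L_r$ is a bounded self-adjoint solution of
Eq.~(\ref{sld}). In particular, Eq.~(\ref{quantum}) remains valid for POVMs
with finitely many outcomes.

For a general POVM, $-\bar\rho\le D_r\le\bar\rho$ also shows that the
measure $\tr E(d\chi)D_r$ has a bounded density $s_r$ with respect to $p$.
The Fisher information is $\bs F=\int\bs s\bs s^t\,dp$, the posterior mean
is $\bbl+\bs s$, and Eq.~(\ref{expand}) reads
\be
\bs a^t\bs\Delta\bs a=\bs a^t\bs\Lambda\bs a
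+\int\big(g^2-2g\,\bs a^t\bs s\big)\,dp .
\label{cont}
\ee
Completing the square gives~(i). If $g$ takes finitely many values, merging
the outcomes with equal guesses reduces us to Eq.~(\ref{quantum}). Such
functions are dense in $L^2(p)$, and the right-hand side of
Eq.~(\ref{cont}) is continuous on $L^2(p)$, so~(ii) follows.

Finally, suppose that $E$ is projection valued and $\int g\,dE=L_a$. The
integral in Eq.~(\ref{cont}) is then
$\tr L_a^2\bar\rho-2\tr L_aD_a=-\bs a^t\bs H\bs a$. Taking the spectral
measure of $L_a$ gives~(iii). If the $L_r$ commute, their joint spectral
measure serves for all $\bs a$ at once, which gives the ``if'' part
of~(iv).

\end{document}
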